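# Recursive Differencing at the Optimal Stage: A Sharp Threshold for Root-N Inference without Undersmoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recursive differencing with $d$ bounded regressors, a Gaussian or Matérn-type kernel, a fixed window, and a stage chosen by a weighted Mallows criterion. The selected fit needs no undersmoothing: its residuals are orthogonal, up to $o_p(N^{-1/2})$, to every weight function with more than $d/2$ Hölder derivatives. This holds for every nonconstant square-integrable regression function and every regressor distribution, given a bounded conditional error moment of order above four and a consistent or conservative variance estimate. It yields root-$N$ normal estimators in identified multiple index models with Lipschitz links, when the instruments have smooth conditional means. For Matérn-type kernels and densities bounded above and below, the weighted residual mean is of order $N^{-1/2}$, uniformly over bounded regressions, exactly when the weight lies in $B^{d/2}_{2,1}$. Below $d/2$ derivatives, no estimator that is rate-optimal on a Sobolev ball gives uniformly root-$N$ plug-in estimates.

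## 1 Introduction

A kernel regression whose window is tuned for mean squared error typically has a bias of larger order than $N^{-1/2}$, and averages of the fit inherit that bias. Semiparametric theory therefore usually asks for either an undersmoothed fit or a moment condition that is insensitive to the fit.

Shen and Klein (2017, 2024) reduce the bias by a recursion built from regular, that is nonnegative, kernels. Their aim is normality under optimal tuning. Theorem 3 of the 2017 paper achieves this in index models when Newey's residual property makes the gradient insensitive to the fit. Without that property it requires undersmoothing. In both cases the window is a prescribed power of $N$, and the smoothness required of the regression and the density grows with the number $d$ of indices.

We show that neither remedy is needed if the window is held fixed and the *stage* is chosen for prediction, provided the weight being averaged against has more than $d/2$ derivatives. The optimality condition for the stage is itself the small-bias condition that inference requires. With bounded regressors, a Gaussian or Matérn-type kernel, and the moment and variance conditions of Section 3, we obtain three results.

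1. The weighted residual mean is $o_p(N^{-1/2})$ for every nonconstant square-integrable regression function. The fit may converge arbitrarily slowly, and the regressors need not have a density. In identified index models whose instruments have smooth conditional means, this gives root-$N$ normality with a Lipschitz link, any number of indices, and no trimming.
2. Suppose the kernel is of Matérn type with order $\tau$, the density is bounded above and below, and the regression is nonconstant with Sobolev smoothness in $(d/2,\tau]$. Then one fit adapts to the minimax rate and is plug-in efficient for all such weights at once.
3. The threshold is sharp. For these kernels and densities we identify the exact class of weights that have uniform root-$N$ behavior. We also show that no rate-optimal estimator can lower the exponent $d/2$.

The recursion is $L_2$ boosting of the Nadaraya–Watson smoother (Bühlmann and Yu (2003); Park, Lee and Ha (2009)). Cornillon, Hengartner and Matzner-Løber (2011) already run it with a large window and a data-driven stage. Minimax rates for early stopping are also known (Raskutti, Wainwright and Yu (2014)). Our contribution is the theory of inference at the selected stage.

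Bickel and Ritov (2003) posed the problem of finding one rate-optimal fit that is efficient for many functionals. Series estimators and twicing kernels can achieve this under deterministic rate conditions (Newey (1994); Newey, Hsieh and Robins (2004)). McGrath and Mukherjee (2022) determine when prediction-optimal wavelet resolutions suffice if smoothness is known, and the exponent $d/2$ is implicit in their bias bounds. Data-driven results exist for insensitive moments (Härdle, Hall and Ichimura (1993); Chen and Shiau (1994)) and for selection rules designed to protect the functional (Giné and Nickl (2009)). Cho et al. (2023) and Bruns-Smith, Xie and Feller (2025) cover many functionals by adding a kernel debiasing step. García Meixide et al. (2026) prove plug-in efficiency for variants of the highly adaptive lasso.

The closest question is raised by Qiu, Luedtke and Carone (2021). They point out that a data-driven rule tracks the actual risk rather than a worst-case bound, so deterministic rate conditions do not justify it. They obtain a cross-validation result for a series fitted on top of an initial estimator, for highly smooth functionals. We treat the original fit, and our basic inequality holds for every data set.

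Section 2 defines the estimator and explains the mechanism. Section 3 gives the large sample results, Section 4 shows that they are sharp, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Estimator

Let $Y_i=M(V_i)+\varepsilon_i$, where $E(\varepsilon_i|V_i)=0$ and $V_i\in\Omega\equiv[-1/2,1/2]^d$. Starting from $\hat M_0=0$, each stage subtracts the previous estimate of the localization error:

$$
\hat M_k(v)\equiv\frac{\frac1N\sum_i\big[Y_i-\big(\hat M_{k-1}(V_i)-\hat M_{k-1}(v)\big)\big]K(v,V_i)}{\hat g(v)},\qquad \hat g(v)\equiv\frac1N\sum_iK(v,V_i).\tag{1}
$$

This is the Shen–Klein recursion with every observation retained. Put $g_i\equiv\hat g(V_i)$, and let $S$ be the matrix with entries $K(V_i,V_{i'})/(Ng_i)$. At stage $k$ the residual vector is $R_k=(I-S)^kY$. The fitted vector is $L_kY$, where $L_k\equiv I-(I-S)^k$.

Given variance estimates $\hat\sigma_i^2\ge0$, let $\hat k$ be any minimizer over $k\in\{1,2,\dots,\infty\}$ of

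$$
\mathcal C(k)\equiv\sum_ig_iR_{k,i}^2+\pi(k),\qquad \pi(k)\equiv2\sum_ig_i\hat\sigma_i^2(L_k)_{ii}.\tag{2}
$$

Fitted values at $k=\infty$ are defined as limits. This is the criterion of Mallows (1973) with weights $g_i$. With the true variances it is unbiased, up to a constant, for the weighted squared error of the fit. It refers to no parameter of interest.

To see why it controls bias, compare $\hat k$ with $\hat k+1$. The extra stage lowers the first term of (2) by at least

$$
\frac1N\sum_{i,i'}R_{\hat k,i}K(V_i,V_{i'})R_{\hat k,i'}=\sup_{\|f\|_{\mathcal H}\le1}\Big[\frac1{\sqrt N}\sum_if(V_i)R_{\hat k,i}\Big]^2,
$$

where $\mathcal H$ is the reproducing kernel Hilbert space of $K$. It raises the penalty by at most a multiple of $\operatorname{tr}[S(I-S)^{\hat k}]$. With a fixed window, this trace tends to zero as $\hat k$ grows, uniformly in $N$. At the optimum the gain cannot exceed the cost, so the normalized residual sums vanish. Comparing $\hat k$ with all later stages extends the conclusion from $\mathcal H$ down to $d/2$ derivatives.

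## 3 Large Sample Results

### 3.1 Definitions and Notation

**D1) Selected fit.** Write $\hat M\equiv\hat M_{\hat k}$, $\bar\sigma\equiv\max_i\hat\sigma_i$, and

$$
Z(a)\equiv N^{-1/2}\sum_ia(V_i)\big[Y_i-\hat M(V_i)\big].
$$

**D2) Function spaces.** $C^t$ and $H^s$ are the Hölder and Sobolev spaces on $\Omega$, and $\mathcal B$ is the Besov space $B^{d/2}_{2,1}(\Omega)$. Members of $\mathcal B$ are continuous, and $\mathcal B$ contains $C^t$ and $H^t$ for every $t>d/2$. The $L^2(\Omega)$ norm is $\|\cdot\|_2$, and $P$ is the law of $V$.

**D3) Index moments.** For $\theta\in\Theta\subset\mathbb R^p$, let $V_\theta\equiv V(W;\theta)\in\Omega$ be a vector of indices and $\gamma(W)$ a vector of instruments. Define

$$
M_\theta(v)\equiv E(Y|V_\theta=v),\quad a_\theta(v)\equiv E(\gamma|V_\theta=v),\quad G(\theta)\equiv E\{\gamma\,[Y-M_\theta(V_\theta)]\}.
$$

Let $\hat G(\theta)\equiv N^{-1}\sum_i\gamma_i[Y_i-\hat M_\theta(V_{\theta i})]$, where (1) and (2) are applied separately at each $\theta$.

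**D4) Index estimator.** Let $\tilde\theta$ minimize $|\hat G|$ on $\Theta_N\equiv\Theta\cap N^{-1/2}\mathbb Z^p$. With $\iota_j$ the $j$th unit vector, let $\hat\Gamma$ have columns $\sqrt N[\hat G(\tilde\theta+\iota_j/\sqrt N)-\hat G(\tilde\theta)]$. Set

$$
\hat\theta\equiv\tilde\theta-(\hat\Gamma'\hat\Gamma)^{-1}\hat\Gamma'\hat G(\tilde\theta).
$$

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### 3.2 Assumptions

**A1)** $K(v,v')=\phi((v-v')/h)$ for a fixed $h>0$, and one of the following holds.

- (G) $\phi(x)=\exp(-|x|^2/2)$.
- (S) $\phi$ is continuous, symmetric and positive, with $\phi(0)=1$. Its Fourier transform lies between two positive multiples of $(1+|z|^2)^{-\tau}$, for some $\tau>d/2$.

We call case (S) Matérn type. It includes $\phi(x)=e^{-|x|}$. In this case $\mathcal H=H^\tau(\mathbb R^d)$ with an equivalent norm, and we put $\alpha\equiv d/(2\tau)$.

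**A2)** The observations are i.i.d., $V\in\Omega$, $EM(V)^2<\infty$, and $E(|\varepsilon|^m|V)\le C$ for some $m>4$.

**A3)** Let $\sigma_i^2\equiv E(\varepsilon_i^2|V_i)$. For some $\delta_N\downarrow0$, with probability tending to one,

$$
\max(c,\ \sigma_i^2-\delta_N)\le\hat\sigma_i^2\le C\quad\text{for all }i.
$$

Uniformly consistent estimates qualify if they are bounded away from zero. So does any fixed positive upper bound, such as $1/4$ for a binary outcome.

**A4)** Case (S) holds, and $V$ has a density that is bounded above and away from zero on $\Omega$.

**A5)** For index models:

- a) $(Y_i,W_i)$ are i.i.d., $\gamma$ is bounded, and $E(|Y|^m|W)\le C$ for some $m>\max(4,2p)$.
- b) $\Theta$ is compact, $\theta_0$ is interior, and $|V_\theta-V_{\theta'}|\le C|\theta-\theta'|$. Also $E(Y|W)=F(V_{\theta_0})$, with $F$ Lipschitz on $\Omega$.
- c) $M_\theta(v)$ and $a_\theta(v)$ have versions that are continuous on $\Theta\times\Omega$, with $\sup_\theta\|a_\theta\|_{C^t}<\infty$ for some $t>d/2$.
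- d) $G$ vanishes only at $\theta_0$, where it has a derivative $\Gamma$ of rank $p$.
- e) A3) holds simultaneously for all $\theta\in\Theta_N$.

Condition c) holds, for example, with full-rank linear indices that are continuous in $\theta$, polynomial instruments, and $W$ uniform on a ball.

### 3.3 Main Theorems

The first theorem assumes nothing about the outcomes.

**Theorem 1 (Residual Orthogonality).** Assume A1).

a) For each $t>d/2$ there is a bounded sequence $\omega(k)\downarrow0$, depending only on $K$, $d$ and $t$, such that for every $N$ and every data set with regressors in $\Omega$,

$$
\sup_{\|a\|_{C^t}\le1}|Z(a)|\le\bar\sigma\,\omega(\hat k).
$$

b) Suppose the $V_i$ have a common bounded density on $\Omega$, and let $a\in\mathcal B$. Then $|Z(a)|\le\bar\sigma\,\omega_N(\hat k)$, where $\omega_N(k)$ is nonincreasing in $k$ and depends on the data only through the regressors. Moreover, $\sup_NE\,\omega_N(k)$ is finite and tends to zero as $k\to\infty$.

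Theorem 1 also covers weighted generalized cross-validation. Put $A(k)\equiv\sum_ig_i[1-(L_k)_{ii}]$, and suppose a finite $\hat k$ minimizes $\sum_ig_iR_{k,i}^2/A(k)^2$. Since $A(k)^2\ge2A(\hat k)A(k)-A(\hat k)^2$, it also minimizes (2) with every $\hat\sigma_i^2$ equal to $\sum_ig_iR_{\hat k,i}^2/A(\hat k)$.

The next theorem gives the gradient expansion for which Shen and Klein undersmooth. Newey's residual property is the special case $a=0$.

**Theorem 2 (Moments without Undersmoothing).** Assume A1)–A3) and $\operatorname{Var}M(V)>0$. Let $\gamma$ be a further variable, with $a(V)\equiv E(\gamma|V)$, such that

$$
E(\gamma\varepsilon|V)=0,\qquad E(|\gamma-a(V)|^m|V)\le C.
$$

Suppose either that $a\in C^t$ for some $t>d/2$, or that $a\in\mathcal B$ and $V$ has a bounded density. Then $\hat k\to\infty$ in probability, $Z(a)=o_p(1)$, and

$$
\frac1{\sqrt N}\sum_i\gamma_i\big[Y_i-\hat M(V_i)\big]=\frac1{\sqrt N}\sum_i\big[\gamma_i-a(V_i)\big]\varepsilon_i+o_p(1).
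$$

The function $a$ is never estimated. No rate of convergence is required of $\hat M$, in contrast with the product-rate conditions of Chernozhukov et al. (2018).

**Theorem 3 (Multiple Index Models).** Assume A1) and A5). Then

$$
\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}N\big(0,\ (\Gamma'\Gamma)^{-1}\Gamma'\Sigma\Gamma(\Gamma'\Gamma)^{-1}\big),
$$

where $\Sigma\equiv\operatorname{Var}\big\{[\gamma-a_{\theta_0}(V_{\theta_0})][Y-F(V_{\theta_0})]\big\}$.

Population averages and marginal effects involve the fit away from the sample points. For these we impose smoothness on $M$.

**Theorem 4 (One Fit for Many Functionals).** Assume A1)–A4). Let $M\in H^s$ be nonconstant, with $d/2<s\le\tau$. Then $\hat k$ is finite with probability tending to one, and the following hold.

a) $\|\hat M-M\|_2=O_p(N^{-s/(2s+d)})$ and $\|\hat M\|_{H^s}=O_p(1)$.

b) For every $a\in\mathcal B$,

$$
\sqrt N\int a\,(\hat M-M)\,dP=\frac1{\sqrt N}\sum_ia(V_i)\varepsilon_i+o_p(1).
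$$

For $t>d/2$, the supremum of the remainder over $\|a\|_{C^t}\le1$ is $o_p(1)$.

c) Suppose $s>d/2+1$. Let $w$ be bounded, and suppose some $a\in\mathcal B$ satisfies $\int w\,\partial_1f\,dP=\int af\,dP$ for all $f\in H^s$. Then

$$
\frac1{\sqrt N}\sum_iw(V_i)\big[\partial_1\hat M(V_i)-\partial_1M(V_i)\big]=\frac1{\sqrt N}\sum_ia(V_i)\varepsilon_i+o_p(1).
$$

If A2) and A3) hold uniformly over $\{M:\|M\|_{H^s}\le C,\ \operatorname{Var}M(V)\ge c\}$, so do these conclusions.

The rate in a) is minimax, and the estimator does not use $s$. Parts b) and c) give the efficient influence functions of the nonparametric model (Newey (1994)). Since $\|\hat M-M\|_2^2=o_p(N^{-1/2})$, part b) also covers nonlinear functionals that have a representer in $\mathcal B$ and a quadratic $L^2$ remainder.

## 4 Sharpness Results

In this section the errors are standard normal and independent of the regressors. We first identify the exact class of weights for the selected stage.

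**Theorem 5 (The Exact Class).** Assume A1) and A4), set $\hat\sigma_i=1$, and let $a\in L^2(\Omega)$. Then

$$
\lim_{x\to\infty}\ \limsup_{N\to\infty}\ \sup_{\|M\|_\infty\le1}\Pr\big(|Z(a)|>x\big)=0
$$

if and only if $a$ agrees almost everywhere with a member of $\mathcal B$.

In particular, membership in $H^{d/2}$ is not enough. The necessity here concerns uniformity in $M$, and its proof uses regressions that shrink to zero. The next result holds near any regression in $H^s$ and applies to every method. It is a quantitative version of the observation of Bickel and Ritov (2003) that a rate-optimal estimator cannot serve all bounded linear functionals.

**Theorem 6 (No Estimator Lowers the Threshold).** Let $V$ be uniform on $\Omega$, let $s,t>0$, and let $\mathcal M$ be any ball of positive radius in $H^s$. Suppose an estimator $\tilde M$ satisfies, for some $C_0$ and all large $N$,

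$$
\sup_{M\in\mathcal M}\Pr\big(\|\tilde M-M\|_2>C_0N^{-s/(2s+d)}\big)\le1/4.
$$

Then there is $c>0$ such that, for all large $N$,

$$
\sup_{M\in\mathcal M}\ \sup_{\|a\|_{C^t}\le1}\Pr\Big(\Big|\int a\,(\tilde M-M)\,dP\Big|\ge cN^{-(s+t)/(2s+d)}\Big)\ge1/2.
$$

This lower bound is of larger order than $N^{-1/2}$ exactly when $t<d/2$. For $t>d/2$ and $d/2<s\le\tau$, Theorem 4 gives efficiency uniformly on a small ball around any nonconstant regression in $H^s$.

## 5 Conclusions

When the window of recursive differencing is tuned at a fixed stage, a separate bias control is generally needed. When the stage is tuned at a fixed window, the prediction criterion supplies that control for weights with more than $d/2$ derivatives. No rate-optimal method can do so uniformly with fewer.

The results concern bounded regressors, the kernels in A1), and the weighted criterion (2). We have not treated sample-splitting cross-validation or run simulations. The estimator in Theorem 3 is a moment estimator, so its efficiency depends on the instruments. With the Gaussian kernel $\hat k$ can be very large, although one eigendecomposition of $S$ gives every stage in closed form.

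## 6 Appendix

Let $\kappa\equiv\min_{\Omega\times\Omega}K>0$, so that $\kappa\le\hat g\le1$ on $\Omega$. We identify a function with its vector of sample values and write

$$
\|f\|_N^2\equiv N^{-1}\sum_if(V_i)^2,\qquad\langle x,y\rangle_g\equiv\sum_ig_ix_iy_i.
$$

The matrix $S$ is stochastic. It is also self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_g$. Let $e_1,\dots,e_N$ be an orthonormal eigenbasis, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_N\ge0$.

We use three elementary properties of $S$. First, $\operatorname{tr}S\le1/\kappa$. Second, for any $\Phi\ge0$ the diagonal entries $\Phi(S)_{ii}=g_i\sum_j\Phi(\lambda_j)e_j(i)^2$ are nonnegative. Third, every entry of $S$ is at least $\kappa/N$. Hence $S$ contracts the oscillation of a vector by the factor $1-\kappa$, which gives $\lambda_2\le1-\kappa$.

Define

$$
w_j(k)\equiv1-(1-\lambda_j)^k\le\min(1,k\lambda_j),\qquad \mathrm{df}(k)\equiv\sum_jw_j(k),\qquad\nu(k)\equiv\sum_jw_j(k)^2,
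$$

$$
\beta(k)\equiv\|(I-S)^kM\|_g^2,\qquad Q_k\equiv I-(I-S)^{2k},\qquad D_k(u)\equiv\sum_j(1-\lambda_j)^k\min(1,u\lambda_j).
$$

Put $q\equiv m/2>2$ and $g(v)\equiv EK(v,V)$.

We use the following standard facts (Triebel (1983, 2006); Runst and Sickel (1996)).

**F1)** For $s>d/2$, $H^s$ is an algebra on $\Omega$ and on $\mathbb R^d$, and its bounded sets are bounded and equicontinuous. For smooth $\Phi$ with $\Phi(0)=0$, the map $f\mapsto\Phi(f)$ takes bounded sets of $H^s$ to bounded sets.

**F2)** On $\Omega$, for $0<s\le\tau$,

$$
\|f\|_{H^s}\le C\|f\|_2^{1-s/\tau}\|f\|_{H^\tau}^{s/\tau},\qquad\|f\|_\infty\le C\|f\|_{\mathcal B}\le C\|f\|_2^{1-\alpha}\|f\|_{H^\tau}^{\alpha}.
$$

**F3)** Functions in $\mathcal B$, $C^t$ or $H^s$ extend beyond $\Omega$ within the same class. These classes are preserved by smooth cutoffs and smooth changes of variable. A periodic $B^{d/2}_{2,1}$ function is a uniformly convergent sum of trigonometric polynomials $T_l$, of degree at most $2^l$ in each variable, with $\sum_l2^{ld/2}\|T_l\|_2<\infty$. On the unit ball of periodic $C^t$, the same decomposition has $\|T_l\|_\infty\le C2^{-lt}$. It preserves evenness in each variable.

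**F4)** Divide $\Omega$ into $n$ congruent cubes, each containing a rescaled copy of a fixed smooth bump. Every linear combination $f$ of these bumps satisfies $\|f\|_{H^s(\mathbb R^d)}\le Cn^{s/d}\|f\|_2$.

### 6.1 Proofs of Main Theorems

**Proof of Theorem 1.** Let $D_k^*(u)$ be the supremum of $D_k(u)$ over all $N$ and all regressor values in $\Omega$. It is nonincreasing in $k$, and Lemma 2a) gives $D_k^*(u_l)\le C2^{ld}$.

Since $\lambda(1-\lambda)^k\le\min(\lambda,1/k)$, we have $D_k^*(u)\le uD_0^*(k)/k$. The ratio $D_0^*(k)/k$ is nonincreasing and tends to zero along $u_l$. Hence $D_k^*(u)\to0$ as $k\to\infty$, for each fixed $u$.

Write $a=\sum_lf_l$ as in Lemma 2b), and apply Lemma 1c) to $f_l$ with $u=u_l$:

$$
|Z(a)|\le C\bar\sigma\sum_lD^*_{\hat k}(u_l)^{1/2}\big[\|f_l\|_N+u_l^{-1/2}\|f_l\|_{\mathcal H}\big].
$$

In case a), the bracket is at most $C2^{-lt}$. In case b), $E\|f_l\|_N\le C\|f_l\|_2$. Both claims follow by dominated convergence in the sum over $l$. ∎

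**Proof of Theorem 2.** We verify conditions (i) and (ii) of Lemma 4. By Lemma 2b), $\mathcal H$ is dense in $C(\Omega)$ and hence in $L^2(P)$. Choose $f\in\mathcal H$ with $\int(Mg-f)^2dP$ arbitrarily small. Since $\hat g\to g$ uniformly in probability, $\|M\hat g-f\|_N^2$ converges to this integral. Lemma 1b) then gives (i). Condition (ii) is the law of large numbers.

Thus $\hat k\to\infty$, and Theorem 1 gives $Z(a)=o_p(1)$. The expansion follows from Lemma 5, in which $\rho_i=0$. ∎

**Proof of Theorem 3.** The functions $M_\theta\hat g_\theta$, over all $\theta$ and all samples, form a bounded equicontinuous family. For every tolerance, this family has a finite net in the supremum norm consisting of members of $\mathcal H$. By Lemma 1b), $\beta_\theta(k)/N\to0$ as $k\to\infty$, uniformly in $\theta$ and in the sample.

The lattice has $O(N^{p/2})$ points. By Lemma 3 and $m>2p$,

$$
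\max_{\theta\in\Theta_N}U_N(\theta)=O_p(N^{1/2+p/m})=o_p(N).
$$

Inequality (7) therefore gives $d_N\equiv\max_{\Theta_N}\mathrm{df}_\theta(\hat k_\theta)/N=o_p(1)$.

Apply Lemma 5 to each component of $\gamma$, with $\varepsilon=Y-M_\theta(V_\theta)$ and $\eta=\gamma-a_\theta(V_\theta)$. Here $E\eta\varepsilon=G(\theta)$, and

$$
|\rho_i|=\big|E\{\eta\,[F(V_{\theta_0})-F(V_\theta)]\mid V_\theta=V_{\theta i}\}\big|\le C|\theta-\theta_0|.
$$

On the event in A5e), Theorem 1a) bounds $Z(a_\theta)$ by a constant. With $z\equiv\sqrt N(\theta-\theta_0)$, we obtain on that event

$$
\sqrt N|\hat G(\theta)-G(\theta)|\le\Lambda_\theta+Cd_N|z|,\qquad\text{where }\sup_{N,\theta}E\Lambda_\theta^q<\infty.\tag{3}
$$

Continuity of $G$, compactness and A5d) give $|G(\theta)|\ge c|\theta-\theta_0|$. The probability that $\Lambda_\theta>c|z|/4$ at some lattice point with $|z|>x$ is at most

$$
C\sum_{|z|>x}|z|^{-q}\le Cx^{p-q},
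$$

which vanishes as $x\to\infty$ because $q>p$. Outside this event and one of vanishing probability, $\sqrt N|\hat G(\theta)|\ge cx/2$ whenever $|z|>x$. At the lattice point nearest $\theta_0$, (3) gives $\sqrt N|\hat G|=O_p(1)$. Hence $\sqrt N(\tilde\theta-\theta_0)=O_p(1)$.

Now take any nonrandom lattice sequence $\theta_N$ with $z_N$ bounded. The variable $F(V_{\theta_0})$ is nonconstant, since otherwise $G\equiv0$. By continuity, Lemma 4 applies along $\theta_N$. The last three terms of (8) are therefore $o_p(1)$. Also, $\eta\varepsilon$ at $\theta_N$ converges in mean square to its value at $\theta_0$. Thus

$$
\sqrt N\hat G(\theta_N)=\frac1{\sqrt N}\sum_i[\gamma_i-a_{\theta_0}(V_{\theta_0i})][Y_i-F(V_{\theta_0i})]+\Gamma z_N+o_p(1).
$$

A bounded set of $z$ values contains a bounded number of lattice points, so this expansion holds uniformly on such a set. It therefore holds at $\tilde\theta$ and its neighbors. This gives $\hat\Gamma\xrightarrow{p}\Gamma$. Substitution in D4) and the central limit theorem finish the proof. ∎

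**Proof of Theorem 4.** Put $r\equiv N^{-s/(2s+d)}$ and $k_0\equiv\lceil N^{2\tau/(2s+d)}\rceil$. Then $k_0^\alpha\asymp Nr^2=o(\sqrt N)$. Truncating the Fourier transform of an extension of $M$ at frequency $k_0^{1/(2\tau)}$ gives a function $M^*$ with

$$
\|M-M^*\|_2\le Cr,\qquad\|M^*\|_{H^\tau(\mathbb R^d)}\le C\sqrt{k_0}\,r,\qquad\|M^*\|_{H^s}\le C.
$$

Let $f\equiv M^*\hat g$. Since $\|\hat g\|_{\mathcal H}\le1$, F1) gives $\|f\|_{\mathcal H}\le C\sqrt{k_0}\,r$. Lemma 1b) gives $\beta(k_0)=O_p(Nr^2)$, and Lemma 6 then gives $\hat k=O_p(k_0)$. It suffices to work on the event $\{\hat k\le k_1\}$, where $k_1$ is an arbitrary fixed integer multiple of $k_0$.

*Sample norm.* Use $(1-x)^2\le1-x^2$ on $[0,1]$, together with $\mathcal C(\hat k)\le\mathcal C(k_1)$:

$$
\|R_{\hat k}-R_{k_1}\|_g^2\le\|R_{\hat k}\|_g^2-\|R_{k_1}\|_g^2\le\pi(k_1)=O_p(Nr^2).
$$

The last step uses $\mathrm{df}(k_1)\le Ck_1^\alpha$, from Lemma 2a). Also,

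$$
\|L_{k_1}Y-M\|_g^2\le2\beta(k_0)+2\|L_{k_1}\varepsilon\|_g^2=O_p(Nr^2).
$$

Hence $\|\hat M-M^*\|_N=O_p(r)$.

*Sobolev norm.* Let $y_j\equiv\langle Y,e_j\rangle_g$, and take $\psi_j$ from the proof of Lemma 1. Summing (1) over stages gives

$$
\hat g\hat M_k=\frac1N\sum_{\lambda_j>0}\frac{y_jw_j(k)}{\lambda_j}\psi_j,\qquad\|\hat g\hat M_k\|_{\mathcal H}^2=\frac1N\sum_{\lambda_j>0}\frac{y_j^2w_j(k)^2}{\lambda_j}.
$$

For $k\le k_1$ we have $w_j(k)^2/\lambda_j\le\min\{1/\lambda_j,\ k_1w_j(k_1)\}$. Split $Y=f/\hat g+(M-M^*)+\varepsilon$ and use Lemma 1a):

$$
\|\hat g\hat M\|_{\mathcal H}^2\le3\|f\|_{\mathcal H}^2+3k_1\|M-M^*\|_N^2+\frac{3k_1}N\langle\varepsilon,L_{k_1}\varepsilon\rangle_g=O_p(k_0r^2).
$$

By F1), $1/\hat g$ is bounded in $H^\tau(\Omega)$. Thus $\|\hat M-M^*\|_{H^\tau}=O_p(\sqrt{k_0}\,r)$.

*Population norm.* Give $H^\tau(\Omega)$ the squared Hilbert norm $\int b^2dP+\|b\|_{H^\tau}^2/k_0$. By F2), evaluation at $v$ has a representer $\chi_v$ with squared norm at most $Ck_0^\alpha$. The centered average of $\chi_{V_i}\otimes\chi_{V_i}$ therefore has expected squared Hilbert–Schmidt norm at most $Ck_0^{2\alpha}/N\to0$. With probability tending to one,

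$$
\int b^2dP\le2\|b\|_N^2+\|b\|_{H^\tau}^2/k_0\quad\text{for all }b\in H^\tau.
$$

Taking $b=\hat M-M^*$ gives $\|\hat M-M^*\|_2=O_p(r)$. By F2), $\|\hat M-M^*\|_{H^s}=O_p(rk_0^{s/(2\tau)})=O_p(1)$. This proves a).

For b), choose $s'\in(d/2,s)$. Part a) and interpolation give $\|\hat M-M\|_{H^{s'}}=o_p(1)$. The linear functional

$$
b\mapsto N^{-1/2}\sum_i\Big[a(V_i)b(V_i)-\int ab\,dP\Big]\tag{4}
$$

on $H^{s'}$ is a normalized sum of bounded, centered, i.i.d. Hilbert space elements. Its norm is therefore $O_p(1)$, and

$$
\sqrt N\int a(\hat M-M)\,dP=N^{-1/2}\sum_ia(V_i)\varepsilon_i-Z(a)+o_p(1).
$$

As in Theorem 2, $Z(a)=o_p(1)$. For uniformity over the unit ball of $C^t$, also take $s'<t$. Then $a(\hat M-M)\to0$ in $H^{s'}$ uniformly in $a$, by F1). Apply (4) with weight one, and then Theorem 1a).

For c), take $s'\in(d/2+1,s)$, replace $ab$ in (4) by $w\,\partial_1b$, and apply b).

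Finally, the bounds above depend on $M$ only through $\|M\|_{H^s}$. The conditions of Lemma 4 hold uniformly on the stated class: (i) by the equicontinuity argument used for Theorem 3, and (ii) by Chebyshev's inequality. ∎

**Proof of Theorem 5.** Sufficiency is Theorem 1b). For necessity, suppose $a\notin\mathcal B$.

Define $Tb(v)\equiv E[K(v,V)b(V)]/g(v)$. On $L^2(g\,dP)$ this operator is compact, self-adjoint and positive, with norm one. It is injective because the Fourier transform of $\phi$ is positive. Let $\varphi_j$ be an orthonormal basis of continuous eigenfunctions, with eigenvalues $\mu_j\in(0,1]$. For $l\ge0$ put

$$
a_j\equiv\int a\varphi_j\,dP,\qquad I_l\equiv\{j:4^{-(l+1)\tau}<\mu_j\le4^{-l\tau}\},\qquad A_l^2\equiv\sum_{j\in I_l}a_j^2.
$$

The functions $\Psi_j\equiv E[K(\cdot,V)\varphi_j(V)]$ are orthogonal in $\mathcal H$, with squared norms $\mu_j$. They equal $\mu_jg\varphi_j$ on $\Omega$. Hence $f_l\equiv\sum_{j\in I_l}a_j\Psi_j/\mu_j$ satisfies

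$$
\|f_l\|_2\le CA_l,\qquad\|f_l\|_{\mathcal H}\le C2^{l\tau}A_l,\qquad a=\sum_lf_l\ \text{ in }L^2.
$$

By F2), $\|f_l\|_{\mathcal B}\le C2^{ld/2}A_l$. Since $a\notin\mathcal B$, it follows that $\sum_l2^{ld/2}A_l=\infty$.

For an integer $J$ and $\delta>0$, take $M=b/\sqrt N$, where

$$
b\equiv\delta\sum_{1\le l\le J,\ A_l>0}\frac{2^{ld/2}}{A_l}\sum_{j\in I_l}a_j\varphi_j.
$$

Then $\|M\|_\infty\le1$ for large $N$. For fixed $k$, the uniform law of large numbers and induction show that $(I-S)^kb-(I-T)^kb\to0$ in probability, uniformly over the sample points. Consequently $\beta(0)-\beta(k)$ has a probability limit that is at most

$$
\delta^2\sum_l2^{ld}\min(1,2k4^{-l\tau})\le C_1\delta^2k^\alpha,
$$

where $C_1$ does not depend on $J$. Also, $\beta(0)$ has a finite limit, which controls all large $k$. So, with probability tending to one,

$$
\beta(1)-\beta(k)\le2C_1\delta^2\min(k^\alpha,N)\quad\text{for all }k.
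$$

Apply Lemma 6 with $\epsilon=1/4$ and $k_0=1$, and choose $\delta$ so that $2C_*C_1\delta^2\le c_*/2$. With probability at least $3/4-o(1)$, we then have $\hat k\le\bar k$, for a constant $\bar k$ that does not depend on $J$.

For each $k\le\bar k$,

$$
N^{-1/2}a'R_k=N^{-1}a'(I-S)^kb+N^{-1/2}a'(I-S)^k\varepsilon.
$$

The last term has second moment at most $C\|a\|_2^2$. The first converges to

$$
\int a\,(I-T)^kb\,dP\ \ge\ \delta(1-4^{-\tau})^{\bar k}\sum_{1\le l\le J}2^{ld/2}A_l.
$$

This diverges with $J$. For every $x$, some $J$ therefore gives $\liminf_N\Pr(|Z(a)|>x)\ge1/2$. ∎

**Proof of Theorem 6.** Subtract the center of $\mathcal M$ from the data and the estimator, so that the center is zero. We use the standard hypercube prior.

Put $r\equiv N^{-s/(2s+d)}$ and $n\equiv\lceil AN^{1/(2s+d)}\rceil^d$, with $A\ge1$ to be chosen. Let $\chi_1,\dots,\chi_n$ be bumps as in F4), normalized in $L^2$. For $x\in\{-1,1\}^n$ define

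$$
M_x\equiv b\sum_jx_j\chi_j,\qquad b\equiv c_1n^{-s/d-1/2},\qquad a_x\equiv c_2n^{-t/d-1/2}\sum_jx_j\chi_j.
$$

For small $c_1,c_2$ not depending on $A$, we have $M_x\in\mathcal M$, $\|M_x\|_2\le r$ and $\|a_x\|_{C^t}\le1$.

Draw $x$ uniformly. Given the data, its coordinates are independent, with means $\bar x_j=\tanh\big(b\sum_iY_i\chi_j(V_i)\big)$. Given $x$ and the regressors, the argument of $\tanh$ is $N(x_j\ell_j,\ell_j)$, where $\ell_j\equiv b^2\sum_i\chi_j(V_i)^2$. Hence

$$
E\bar x_j^2\le E\min(1,\ell_j+\ell_j^2)\le2Nb^2.
$$

Let $y_j\equiv\int\tilde M\chi_j$ if $\|\tilde M\|_2\le(C_0+1)r$, and $y_j\equiv0$ otherwise. By Bessel's inequality, $|y|\le(C_0+1)r$. Conditioning on the data gives

$$
E(x'y)^2\le E\big[(\bar x'y)^2+|y|^2\big]\le(C_0+1)^2r^2(2nNb^2+1).
$$

Therefore $\Pr(x'y>bn/2)\le8(C_0+1)^2A^{-d}+o(1)$. Fix $A$ so that this is below $1/4$ for large $N$.

With probability at least $1/2$, both $\|\tilde M-M_x\|_2\le C_0r$ and $x'y\le bn/2$ hold. On that event,

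$$
\int a_x(M_x-\tilde M)=c_2n^{-t/d-1/2}(bn-x'y)\ge\tfrac12c_1c_2n^{-(s+t)/d}.
$$

Some fixed $x$ attains at least the average probability. ∎

### 6.2 Intermediate Lemmas and Proofs

Assumption A1) is in force throughout. The first lemma contains the optimality argument of Section 2.

**Lemma 1.** For $f\in\mathcal H$, put $f_j\equiv\sum_if(V_i)e_j(i)$. The following hold for every data set and all integers $k,u\ge1$.

a) $f_j=0$ whenever $\lambda_j=0$, and

$$
N\|f\|_N^2\le\sum_jf_j^2\le\frac N\kappa\|f\|_N^2,\qquad\sum_{\lambda_j>0}\frac{f_j^2}{\lambda_j}\le N\|f\|_{\mathcal H}^2.
$$

b) $\beta(k)/N\le(2/\kappa)\|M\hat g-f\|_N^2+\|f\|_{\mathcal H}^2/k$.

c) $|Z(f)|\le2\bar\sigma D_{\hat k}(u)^{1/2}\big(\|f\|_N^2/\kappa+\|f\|_{\mathcal H}^2/u\big)^{1/2}$.

**Proof.** Since $f_j=\langle f/\hat g,e_j\rangle_g$, we have $\sum_jf_j^2=\sum_if(V_i)^2/g_i$. The functions $\psi_j\equiv\sum_ie_j(i)K(\cdot,V_i)$ are orthogonal in $\mathcal H$, with squared norms $N\lambda_j$, and $f_j=\langle f,\psi_j\rangle_{\mathcal H}$. Bessel's inequality completes a).

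For b), split $M=(M-f/\hat g)+f/\hat g$. Then use a) and $\lambda(1-\lambda)^{2k}\le1/(2k)$.

For c), let $r_j\equiv\langle R_{\hat k},e_j\rangle_g$. The matrix $L_{\hat k+u}-L_{\hat k}$ has a nonnegative diagonal, and its trace is at most $D_{\hat k}(u)$. Thus $\mathcal C(\hat k)\le\mathcal C(\hat k+u)$ implies

$$
\sum_j\big[1-(1-\lambda_j)^{2u}\big]r_j^2\le2\bar\sigma^2D_{\hat k}(u).
$$

The bracket is at least $\min(1,u\lambda_j)/2$. Since $\sqrt NZ(f)=\sum_jf_jr_j$, Cauchy–Schwarz gives

$$
NZ(f)^2\le4\bar\sigma^2D_{\hat k}(u)\sum_{\lambda_j>0}f_j^2\Big(1+\frac1{u\lambda_j}\Big).
$$

Now apply a). ∎

The next lemma matches a number of additional stages to each level of resolution.

**Lemma 2.** There are integers $u_l$, $l\ge0$, with $2^{ld}/u_l\to0$, for which the following hold.

a) For all regressor values, $D_0(u_l)\le C2^{ld}$. In case (S), $D_0(u)\le Cu^\alpha$ for all $u\ge1$.

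b) Each $a\in\mathcal B$ is a uniformly convergent sum on $\Omega$ of functions $f_l\in\mathcal H$, with

$$
\sum_l2^{ld/2}\big(\|f_l\|_2+u_l^{-1/2}\|f_l\|_{\mathcal H}\big)<\infty.
$$

If $\|a\|_{C^t}\le1$ and $t>d/2$, one can take $\sup_\Omega|f_l|+u_l^{-1/2}\|f_l\|_{\mathcal H}\le C2^{-lt}$.

**Proof.** Suppose the kernel matrix is bounded, as a quadratic form, by a sum of two positive semidefinite matrices. Let the first have rank at most $n_0$, and let the second have diagonal entries at most $\epsilon$. The matrix $S$ is similar to the symmetric matrix with entries $K(V_i,V_{i'})/(N\sqrt{g_ig_{i'}})$. Weyl's inequality gives $\sum_{j>n_0}\lambda_j\le\epsilon/\kappa$, so

$$
D_0(u)\le n_0+u\epsilon/\kappa.\tag{5}
$$

Let $\chi$ be a smooth cutoff, equal to one on $\Omega$ and compactly supported in $(-1,1)^d$.

*Case (S).* Take $u_l\equiv\lceil4^{l\tau}\rceil$. Expand $\chi f$ in a Fourier series of period $2\pi$. Cauchy–Schwarz gives

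$$
\sum_{i,i'}x_ix_{i'}K(V_i,V_{i'})=\sup_{\|f\|_{\mathcal H}\le1}\Big[\sum_ix_if(V_i)\Big]^2\le C\sum_{z\in\mathbb Z^d}(1+|z|^2)^{-\tau}\Big|\sum_ix_ie^{\mathrm iz'V_i}\Big|^2.
$$

The terms with $|z|_\infty\le n$ have total rank at most $(2n+1)^d$. The remaining terms have diagonal at most $Cn^{d-2\tau}$. Taking $n=\lceil u^{1/(2\tau)}\rceil$ in (5) proves a).

For b), apply F3) to the periodic extension of $\chi a$, and put $f_l\equiv\chi T_l$. Then $\|f_l\|_{\mathcal H}\le C2^{l\tau}\|T_l\|_2$, as required.

*Case (G).* Write

$$
K(v,v')=e^{-(|v|^2+|v'|^2)/(2h^2)}\sum_{j\ge0}\frac{(v\cdot v'/h^2)^j}{j!}.
$$

This expansion shows that, in multi-index notation,

$$
\Big\|e^{-|v|^2/(2h^2)}\sum_zc_zv^z\Big\|_{\mathcal H}^2=\sum_zz!\,h^{2|z|}c_z^2.
$$

Apply F3) to $\chi(v)a(v)e^{|v|^2/(2h^2)}$ after substituting $v_j=\cos\vartheta_j$. This substitution is a local diffeomorphism on the support. By evenness, $T_l(\vartheta)=p_l(\cos\vartheta)$ for a polynomial $p_l$ of degree at most $n=2^l$ in each variable.

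Put $f_l\equiv e^{-|v|^2/(2h^2)}p_l$. Its $L^2$ and supremum norms on $\Omega$ are at most $C$ times those of $T_l$. The absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Hence, for some integer $C_2\ge2$,

$$
\|f_l\|_{\mathcal H}^2\le(C_2n)^{dn}\|T_l\|_2^2.
$$

This proves b) with $u_l\equiv(C_2n)^{dn}$.

For a), truncate the series for $K$ after degree $J=C_3n$. The retained part has rank at most $(J+1)^d$. The diagonal of the remainder is a Poisson tail probability, bounded by $(ed/(4h^2J))^J$. For a large integer $C_3$, this is at most $1/u_l$ for every $l$. Now apply (5). ∎

To handle the randomness of $\hat k$, we exploit the ordering of the smoothers, as in Kneip (1994). In Lemma 3, expectations and $L^q$ norms are conditional on the regressors.

**Lemma 3.** Suppose the pairs $(\varepsilon_i,\eta_i)$ are conditionally independent and centered, with bounded $m$th moments. Put

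$$
X_j\equiv\langle\varepsilon,e_j\rangle_g\langle\eta,e_j\rangle_g-E\big[\langle\varepsilon,e_j\rangle_g\langle\eta,e_j\rangle_g\big],\qquad U_n\equiv\max_{J\le n}\Big|\sum_{j\le J}X_j\Big|,\qquad U^*\equiv\max_{n\le N}\frac{U_n}{n^{3/4}}.
$$

a) We have

$$
\|U_n\|_{L^q}\le C\sqrt n,\qquad\|U^*\|_{L^q}\le C,\qquad\Big\|\sup_{k\ge k_0}|\langle\eta,(I-S)^kM\rangle_g|\Big\|_{L^q}\le C\beta(k_0)^{1/2}.
$$

b) For any possibly random $1\ge x_1\ge\dots\ge x_N\ge0$ and any $n\le N$,

$$
\Big|\sum_jx_jX_j\Big|\le\min\Big\{U_N,\ \ U_n+\frac{U_N}n\sum_jx_j,\ \ U^*\Big(\sum_jx_j\Big)^{3/4}\Big\}.
$$

**Proof.** For martingale differences $d_i$, the inequalities of Burkholder and Minkowski give $\|\sum d_i\|_{L^q}^2\le C\sum\|d_i\|_{L^q}^2$. This bounds a linear form in $\eta$ by the Euclidean norm of its coefficients. Applied to the diagonal and the two triangular parts of a matrix $A$, it also gives

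$$
\|\eta'A\varepsilon-E\eta'A\varepsilon\|_{L^q}\le C\Big(\sum_{i,i'}A_{ii'}^2\Big)^{1/2}.
$$

For any interval $I$ of indices and any constants $b_j$, we conclude that

$$
E\Big|\sum_{j\in I}X_j\Big|^q\le C|I|^{q/2},\qquad E\Big|\sum_{j\in I}b_j\langle\eta,e_j\rangle_g\Big|^q\le C\Big(\sum_{j\in I}b_j^2\Big)^{q/2}.
$$

Theorem 1 of Móricz (1976) states the following. If the $q$th moments of all interval sums are bounded by a power greater than one of an additive interval function, then the maximal partial sum obeys the same bound up to a constant. This proves the bound for $U_n$. Summing over dyadic $n$ proves the bound for $U^*$.

For the last bound in a), take $b_j=(1-\lambda_j)^{k_0}\langle M,e_j\rangle_g$. The remaining factors $(1-\lambda_j)^{k-k_0}$ lie in $[0,1]$ and are monotone in $j$. Summation by parts bounds the supremum by twice the maximal partial sum.

For b), put $x_{N+1}=0$ and write

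$$
\sum_jx_jX_j=\sum_J(x_J-x_{J+1})\sum_{j\le J}X_j.
$$

The weights $x_J-x_{J+1}$ are nonnegative and sum to at most one. They also satisfy $\sum_JJ(x_J-x_{J+1})=\sum_jx_j$. The first bound is immediate, and the other two follow from Markov's and Hölder's inequalities. ∎

In the remaining lemmas the law of the data may depend on $N$, provided A2) and A3) hold with fixed constants.

**Lemma 4.** Assume A2) and A3), and suppose that:

- (i) for each $\epsilon>0$ there is a fixed $k_0$ with $\Pr(\beta(k_0)>\epsilon N)\to0$;
- (ii) the sample variance of $M(V_i)$ exceeds some $c>0$ with probability tending to one.

Then $\mathrm{df}(\hat k)/N\to0$ and $\hat k\to\infty$ in probability.

**Proof.** Work on the event in A3). The two inequalities (6) and (7) below use neither (i) nor (ii).

Let $k>k_0$ and $0<\delta\le1$. Since $0\preceq Q_k-Q_{k_0}\preceq Q_k$,

$$
\|R_{k_0}\|_g^2-\|R_k\|_g^2=\langle Y,(Q_k-Q_{k_0})Y\rangle_g\le(1+\delta)\langle\varepsilon,Q_k\varepsilon\rangle_g+\frac2\delta[\beta(k_0)-\beta(k)].
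$$

Because $Q_k=2L_k-L_k^2$, the conditional mean of $\langle\varepsilon,Q_k\varepsilon\rangle_g$ satisfies

$$
\sum_ig_i\sigma_i^2(Q_k)_{ii}\le\pi(k)-c\,\nu(k)+2\delta_N\mathrm{df}(k).
$$

It is also at most $C\,\mathrm{df}(k)$. Let $X(k)$ be the deviation of $\langle\varepsilon,Q_k\varepsilon\rangle_g$ from this mean. Then

$$
\mathcal C(k)-\mathcal C(k_0)\ge c\,\nu(k)-C(\delta+\delta_N)\mathrm{df}(k)-2|X(k)|-C\,\mathrm{df}(k_0)-\frac2\delta[\beta(k_0)-\beta(k)].\tag{6}
$$

Lemma 3 with $\eta=\varepsilon$ gives $|X(k)|\le U_N$. Also, $\mathrm{df}(k_0)\le k_0/\kappa$. Whether or not $\hat k>k_0$, it follows that

$$
\Big(\frac{\mathrm{df}(\hat k)}N\Big)^2\le\frac{\nu(\hat k)}N\le C\Big[\delta+\delta_N+\frac{k_0+U_N}N+\frac{\beta(k_0)}{\delta N}\Big].\tag{7}
$$

Choose $\delta$ small, and then choose $k_0$ by (i). This proves the first claim.

For the second claim, fix $k_0$. By (ii) and $\lambda_2\le1-\kappa$, we have $\beta(k_0)\ge c\kappa^{2k_0+1}N$ with probability tending to one. By (i), there is a fixed $k_1>k_0$ for which $\beta(k_1)$ is at most half of this bound, with probability tending to one.

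If $\hat k\le k_0$, optimality gives

$$
\|R_{k_0}\|_g^2-\|R_{k_1}\|_g^2\le\|R_{\hat k}\|_g^2-\|R_{k_1}\|_g^2\le\pi(k_1)\le Ck_1.
$$

Writing $M=Y-\varepsilon$, we get

$$
\beta(k_0)-\beta(k_1)\le Ck_1+2\langle\varepsilon,Q_{k_1}\varepsilon\rangle_g=O_p(1).
$$

The left side is at least a positive multiple of $N$. Hence $\Pr(\hat k\le k_0)\to0$. ∎

**Lemma 5.** Assume A2) and A3). Let $\eta\equiv\gamma-a(V)$ have conditional mean zero and a bounded conditional $m$th moment. Put $\rho_i\equiv E(\eta_i\varepsilon_i|V_i)$. Then

$$
\frac{\gamma'R_{\hat k}}{\sqrt N}=\frac{\eta'\varepsilon}{\sqrt N}+Z(a)+\Delta-\frac1{\sqrt N}\sum_i(L_{\hat k})_{ii}\rho_i,\tag{8}
$$

where the conditional $L^q$ norm of $\Delta$ is at most $C(1+\|M\|_N)$. Under (i) and (ii) of Lemma 4, $\Delta=o_p(1)$.

**Proof.** Apply Lemma 3 to the pairs $(\varepsilon_i,\eta_i/g_i)$. For every $k$,

$$
\eta'L_k\varepsilon=\sum_jw_j(k)X_j+\sum_i(L_k)_{ii}\rho_i.
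$$

Since $R_k=\varepsilon+(I-S)^kM-L_k\varepsilon$, equation (8) holds with

$$
\sqrt N\Delta=\langle\eta/\hat g,(I-S)^{\hat k}M\rangle_g-\sum_jw_j(\hat k)X_j.
$$

Lemma 3 gives the moment bound.

Now fix $\epsilon\in(0,1)$, take $k_0$ from (i), and put $n=\lceil\epsilon N\rceil$. By Lemma 4, $\hat k\ge k_0$ with probability tending to one. The first term is then bounded by a variable whose conditional $L^q$ norm is at most $C\beta(k_0)^{1/2}$. This is at most $C\sqrt{\epsilon N}$ with probability tending to one. The second term is at most

$$
U_n+U_N\mathrm{df}(\hat k)/n=U_n+o_p(\sqrt N),
$$

and $\|U_n\|_{L^q}\le C\sqrt n$. Since $\epsilon$ is arbitrary, $\Delta=o_p(1)$. ∎

The last lemma shows that the criterion rejects stages that are much too large.

**Lemma 6.** Assume A2)–A4). For each $\epsilon>0$ there are constants $c_*,C_*>0$, not depending on $M$, with the following property. For large $N$, with probability at least $1-\epsilon$, all $1\le k_0<k\le\infty$ satisfy

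$$
\mathcal C(k)-\mathcal C(k_0)\ge c_*\min(k^\alpha,N)-C_*\big[k_0^\alpha+\beta(k_0)-\beta(k)\big].
$$

**Proof.** Divide $\Omega$ into $n=2^{ld}$ congruent cubes. Call a cube good if the concentric cube of half its side contains at least half its expected number of observations. By Chebyshev's inequality, a given cube fails to be good with probability at most $Cn/N$. By Markov's inequality, more than half the cubes fail with probability at most $Cn/N$.

Sum these probabilities over the levels with $n\le\delta_1N$, and choose $\delta_1$ small. With probability at least $1-\epsilon/3$, every such level has at least $n/2$ good cubes.

On each good cube place a bump that equals one on the concentric cube. By F4), every $f$ in the span of these bumps satisfies

$$
\|f\|_{\mathcal H}^2\le Cn^{1/\alpha}\|f\|_2^2\le C_4n^{1/\alpha}\|f\|_N^2.
$$

Lemma 1a) then gives

$$
\sum_{\lambda_j>0}f_j^2/\lambda_j\le C_4n^{1/\alpha}\sum_jf_j^2.
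$$

At least $n/2$ eigenvalues must therefore be at least $1/(C_4n^{1/\alpha})$. Otherwise, some nonzero $f$ in the span would have $f_j=0$ at all such eigenvalues, and it would violate the last inequality.

Given $k$, use the largest level with $n\le\min(k^\alpha,\delta_1N)$. At least $n/2$ of the weights $w_j(k)$ are then at least $1-e^{-1/C_4}$. Together with Lemma 2a), this gives

$$
c\min(k^\alpha,N)\le\nu(k)\le\mathrm{df}(k)\le C\min(k^\alpha,N)\quad\text{for all }k.
$$

Insert these bounds in (6). For small fixed $\delta$ and large $N$, the term $C(\delta+\delta_N)\mathrm{df}(k)$ is at most half of $c\,\nu(k)$. By Lemma 3, $|X(k)|\le U^*[2\,\mathrm{df}(k)]^{3/4}$, and $U^*$ is bounded by a constant with probability at least $1-\epsilon/3$. Young's inequality absorbs this term at the cost of an additive constant. That constant is covered by $C_*k_0^\alpha$, since $k_0\ge1$. ∎
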